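# A Short Proof of the Sign Criterion for the Infimum of Optimal Values in Interval Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the problems $\max\{c^Tx : Ax=b,\ x\ge 0\}$ in which the entries of $A$ and $b$ range independently over intervals, those for $b$ having positive length. Assume that each of these problems has a unique nondegenerate optimal solution, always with the same basis. Mráz proved that a sign condition on a dual solution then certifies the least optimal value, and that his algorithm INF1 reaches this value in finitely many steps. We derive both facts from one complementary slackness identity. The identity also gives his local version of the criterion, once a uniqueness assumption is added. An example shows that this assumption cannot be omitted.

**Key words:** interval linear programming, optimal value range, basis stability, complementary slackness.

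## 0 Introduction

Finding the least optimal value $\underline f$ of an interval linear programming (ILP) problem is NP-hard in general (Rohn [8]). The situation is better for basis stable problems. For these, the main result of Mráz [4, Theorems 11 and 12] is that an extremal subproblem has the value $\underline f$ whenever its dual solution has the prescribed signs, and that such a subproblem is found by correcting one sign at a time. A later journal treatment is [5], and [2] surveys the field.

The proof in [4] is geometric. It characterizes the vertices and edges of the set of all feasible solutions, compares the objective values at neighbouring vertices, and uses Beeck's [1] description of the set of optimal solutions as a polytope. Termination also relies on a regularity theorem and on a pivoting theorem from earlier papers. A shorter route to the criterion is to combine Beeck's theorem with the Oettli–Prager theorem [6], which expresses $\underline f$ as the value of an auxiliary linear program, and then to dualize that program. Hladík [3, Section 3] has recently used this method for a related problem.

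We need neither the polytope nor the auxiliary program. We write the difference between the optimal values of two subproblems as a sum with one term for each row, and read off the sign of each term. The criterion and the strict decrease in the algorithm both follow at once. Only the duality theorem and the simplex method of ordinary linear programming are assumed.

The ingredients are classical. Inequality (3) below is essentially the easy half of the Oettli–Prager theorem. Identity (4) is the weak duality computation for Beeck's program, carried out directly on a pair of subproblems. Iterative correction of signs also underlies Rohn's sign accord algorithm [7], and our descent argument follows the usual one for Howard's policy iteration. The contribution is the short derivation, together with Example 1. Our comparison is with the proofs in [3] and [4]; the full text of [5] was not available to us.

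Section 1 fixes the notation. Section 2 contains the algorithm and all the proofs.

## 1 Notations and Basis Stability

Let $c\in\mathbb R^n$ and
$$[A]=\{A\in\mathbb R^{m\times n}:\underline A\le A\le\overline A\},\qquad [b]=\{b\in\mathbb R^m:\underline b\le b\le\overline b\}.$$
As in [4], we assume $\underline b_i<\overline b_i$ for all $i$. Each pair $A\in[A]$, $b\in[b]$ defines a *subproblem*
$$S(A,b):\qquad f(A,b)=\sup\{c^Tx: Ax=b,\ x\ge0\},$$
whose dual is $\inf\{b^Ty:A^Ty\ge c\}$. The *exact lower bound* is
$$\underline f=\inf\{f(A,b):A\in[A],\ b\in[b]\}. \tag{1}$$

Put $H=\{-1,1\}^m$. For $h\in H$, let the $i$-th row of $(A_h,b_h)$ be
$$(\overline A_i,\underline b_i)\ \text{ if } h_i=1,\qquad(\underline A_i,\overline b_i)\ \text{ if } h_i=-1.$$
We call $S_h=S(A_h,b_h)$ an *extremal subproblem*. The *sign criterion* for a dual optimal solution $y$ of $S_h$ is
$$y_ih_i\ge0,\qquad i=1,\dots,m. \tag{2}$$

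A *basis* of $S(A,b)$ is a set $B$ of $m$ column indices for which $A_B$ is nonsingular. A basic feasible solution is *nondegenerate* if its positive components are exactly those in $B$. The *stable region* $\Re_B$ consists of the pairs $(A,b)\in[A]\times[b]$ for which $S(A,b)$ has a unique optimal solution, and this solution is nondegenerate with basis $B$. The ILP problem is *basis stable* if $\Re_B=[A]\times[b]$ for some $B$.

In the basis stable case we write $x^h$ for the optimal solution of $S_h$ and $y^h$ for the dual optimal solution. The latter is unique, since complementary slackness gives $(A_h)_B^Ty^h=c_B$.

## 2 Reaching the Exact Lower Bound

**Lemma 1** *Let $h\in H$, let $x$ be feasible for a subproblem $S(A,b)$, and put $r=A_hx-b_h$. Then*
$$h_ir_i\ \ge\ h_i(b-b_h)_i\ \ge\ 0,\qquad i=1,\dots,m. \tag{3}$$
*If, moreover, $x^h$ and $y$ are optimal for $S_h$ and its dual, and $x_j=0$ whenever $x^h_j=0$, then*
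$$c^Tx-c^Tx^h=\sum_{i=1}^m y_ir_i=\sum_{i=1}^m(y_ih_i)(h_ir_i). \tag{4}$$

**Proof.** We have $r=(A_h-A)x+(b-b_h)$. In row $i$, all entries of $A_h-A$ and $b-b_h$ become nonnegative when multiplied by $h_i$. Since $x\ge0$, this gives (3).

By complementary slackness, $c_j=(A_h^Ty)_j$ whenever $x^h_j>0$. Hence $c^Tx=y^TA_hx$ and $c^Tx^h=y^Tb_h$. Subtracting gives (4). □

**Theorem 1** *Let the ILP problem be basis stable and let $h\in H$.*

*(i) If $y^h$ satisfies (2), then $c^Tx^h=\underline f$.*

*(ii) If $y^h_sh_s<0$, and $g$ is obtained from $h$ by reversing the sign of $h_s$, then $c^Tx^g<c^Tx^h$.*

*Thus (2) is necessary and sufficient for $c^Tx^h=\underline f$.*

**Proof.** The optimal solutions of all subproblems have the same support, so (4) applies to each of them.

(i) Let $x$ be optimal for any $S(A,b)$. By (2) and (3), every term in (4) is nonnegative. So $f(A,b)\ge c^Tx^h$, with equality for $(A,b)=(A_h,b_h)$.

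(ii) Take $x=x^g$. The problems $S_g$ and $S_h$ differ only in row $s$, so $r_i=0$ for $i\ne s$. By (3), $h_sr_s\ge\overline b_s-\underline b_s>0$. Hence (4) consists of a single negative term. □

Theorem 1 suggests the following procedure, which is the one proposed in [4].

**Algorithm INF1**

0. Start with any $h\in H$.
1. Solve $S_h$ by the simplex method, obtaining $x^h$ and $y^h$.
2. Stop if $y^h$ satisfies (2).
3. Take $s$ minimizing $y^h_sh_s$, reverse the sign of $h_s$, and return to step 1.

In [4], step 3 is performed by a single pivot. With $g$ as in Theorem 1(ii), let
$$u=h_s(A_hx-b_h)_s,\qquad v=g_s(A_gx-b_g)_s \tag{5}$$
be the artificial variables of the old and the new $s$-th equation. We have oriented them so that, by (3), they are nonnegative at feasible points. The equation for $v$ is appended to the optimal tableau of $S_h$, with $v$ basic. Then $u$ enters the basis, and the ratio test selects the leaving variable. If $v$ leaves, the appended row is deleted after the pivot. Otherwise the algorithm halts with a *Warning*. The next theorem covers this implementation as well.

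**Theorem 2** *Let the ILP problem be basis stable. From any initial vector, INF1 stops in step 2 after at most $2^m-1$ executions of step 3, and no Warning occurs. For the final $h$, the vector $y^h$ satisfies (2) and*
$$\underline f=c^Tx^h=b_h^Ty^h.$$

**Proof.** By Theorem 1(ii), each change of sign strictly decreases $c^Tx^h$, so no element of $H$ is visited twice. The sequence of sign changes therefore ends with (2) satisfied. Theorem 1(i) and the duality theorem give the displayed equalities.

It remains to check the pivot. Let $B$ be the common basis. Keep all nonbasic variables other than $u$ at zero. The enlarged tableau then expresses $x_B$ and $v$ as affine functions of $u$, and so describes a line. Both $x^h$ and $x^g$ lie on this line, because they vanish outside $B$ and satisfy the equations with $i\ne s$. By (3) and (5), we have $u=0<v$ at $x^h$ and $v=0<u$ at $x^g$. Since $x_B>0$ at both points, $x_B>0$ between them.

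Thus, as $u$ increases, $v$ reaches zero strictly before any component of $x_B$ does, and this happens at $x^g$. The pivot lies in the appended row. Deleting that row leaves the tableau of $S_g$ with its optimal basis $B$. □

Lemma 1 does not require basis stability, so it also yields the local criterion [4, Theorem 13].

**Theorem 3** *Let $x^h$ be a nondegenerate optimal solution of $S_h$ with basis $B$, and let its dual optimal solution satisfy (2). Then $f(A,b)\ge c^Tx^h$ for every subproblem having $B$ as a feasible basis, in particular for every $(A,b)\in\Re_B$. If $x^h$ is the only optimal solution of $S_h$, then*
$$c^Tx^h=\min\{f(A,b):(A,b)\in\Re_B\}. \tag{6}$$

**Proof.** Let $x$ be the basic feasible solution of $S(A,b)$ with basis $B$. By (2)–(4), we have $f(A,b)\ge c^Tx\ge c^Tx^h$. If $x^h$ is unique, then $(A_h,b_h)\in\Re_B$, and the bound is attained. □

In [4], equality (6) is stated with an infimum and without the uniqueness assumption. In that form it can fail, even when $\Re_B$ is nonempty.

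**Example 1**

Take $c=(2,2,-2)^T$ and
$$A=\begin{pmatrix}a&1&-1\\0&q&-2\end{pmatrix},\qquad a\in[\tfrac12,2],\quad q\in[1,2],\quad b_1\in[3,4],\quad b_2\in[1,2].$$
For $h=(1,1)$ we have $a=q=2$ and $b_h=(3,1)^T$. The vector $y=(1,\frac12)^T$ satisfies $A_h^Ty=c$ and (2). Hence $x^h=(\frac54,\frac12,0)^T$ is a nondegenerate optimal solution with basis $B=\{1,2\}$ and value $\frac72$.

In every subproblem the basis $B$ gives $x_2=b_2/q>0$ and $x_1=(b_1-x_2)/a>0$. This solution is the unique optimum exactly when the reduced cost
$$c_B^TA_B^{-1}\begin{pmatrix}-1\\-2\end{pmatrix}-c_3=\Big(\frac2a-2\Big)\Big(\frac2q-1\Big)$$
is positive. So $\Re_B$ is the nonempty set given by $a<1$ and $q<2$. On this set,
$$f(A,b)=2(x_1+x_2)\ge2(ax_1+x_2)=2b_1\ge6>\tfrac72.\qquad\square$$

**Remark** The uniqueness assumption can be dropped if $\Re_B$ in (6) is replaced by the set of all $(A,b)$ for which $B$ is an optimal basis. That set contains $(A_h,b_h)$, and the inequality of Theorem 3 holds on it. Theorems 1 and 2 are not affected by Example 1, since uniqueness is part of basis stability. □
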